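# Provable Memorization using One Neuron per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks can memorize $N$ separated input-label pairs with far fewer than $N$ parameters: $O(N^{2/3})$ suffice at width $3$, and $O(\sqrt{N\log N})$ at width $12$. We show that $O(\sqrt N)$ parameters suffice at width $1$ whenever the activation function has a quadratic extremum, as GELU, SiLU and hard swish do. For piecewise polynomial activations, this is optimal up to a constant factor among networks of all widths. In particular, compositions of $L$ univariate quadratic polynomials have VC-dimension $\Theta(L^2)$. The proof replaces bit extraction by polynomial interpolation modulo one.

## 1 Introduction

How small can a network be if it must fit every labeling of $N$ inputs? For unrestricted inputs and standard activation functions, $\Omega(N)$ parameters are needed (Sontag, 1997; Siegel, 2023). Park, Lee, Yun and Shin (2021) found that a mild separation of the inputs removes this barrier, and that the saving comes from depth: width $3$ is enough.

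Their three neurons have different jobs. One holds the address of the input, one holds a number whose digits encode labels, and one performs comparisons. Later constructions keep this division of labor. A network of width $1$ has no room for it, because each layer overwrites the only number that the network holds.

With a monotone activation, such a network is monotone along lines and cannot memorize even three collinear points. However, many activations in current use, including GELU and SiLU, have a small dip to the left of the origin. We ask how much one neuron per layer can memorize by using this dip.

### 1.1 Summary of results

We adopt the condition on inputs introduced by Park et al. (2021).

**Definition 1.** A finite set $\mathcal X\subset\mathbb R^{d_x}$ is *$\Delta$-separated* if the largest distance between two distinct points of $\mathcal X$ is less than $\Delta$ times the smallest.

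**Theorem 1 (Informal).** *If the activation has a quadratic extremum, then a network of width $1$ and $O(\sqrt{N\log(1/\varepsilon)}+\log\Delta)$ layers can fit any labels in $[0,1]$ on any $\Delta$-separated set of $N$ inputs, to any accuracy $\varepsilon\ge N^{-2}$.*

Such a network has two parameters per layer, apart from its input weights. For GELU-like activations and a fixed number of classes, the depth need not depend on the accuracy (Theorem 2). For these activations and polynomial $\Delta$, this improves the known width from $3$ to $1$ and, simultaneously, the known number of parameters from $O(\sqrt{N\log N})$ to $O(\sqrt N)$.

Could a wider network do better? For piecewise polynomial activations, a counting argument shows that it cannot.

**Theorem 3 (Informal).** *If the activation is piecewise polynomial and $\Delta\ge N$, then a network of any width needs $\Omega(\sqrt{N\log(1/\varepsilon)}+\min\{N,\log\Delta\})$ parameters for the same task.*

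Hard swish and the square satisfy the hypotheses of both theorems. For them, the narrowest architecture is also the most economical, up to a constant factor.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 states the results, and Section 5 builds the network. The lemmas used there are proved in the appendices.

## 2 Related works

**Sufficient number of parameters for memorization.** Classical constructions use $O(N)$ parameters (Baum, 1988; Yun et al., 2019). For fixed input dimension and number of classes, Park et al. (2021) achieved $O(N^{2/3}+\log\Delta)$ at width $3$. For polynomial $\Delta$, Vardi et al. (2022) achieved $O(\sqrt{N\log N})$ with ReLU networks of width $12$. Yang and Yang (2026) developed a width-depth trade-off that recovers this bound at constant width and improves its dependence on $\Delta$. All three rely on bit extraction, and they transfer to GELU by rescaling.

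**Necessary number of parameters for memorization.** Piecewise polynomial networks with $P$ parameters have VC-dimension $O(P^2)$ (Goldberg and Jerrum, 1995), and wider architectures attain this order (Koiran and Sontag, 1997; Bartlett et al., 2019). Lower bounds in terms of separation are due to Siegel (2023) and Yang and Yang (2026). Theorem 3 is an adaptation of these arguments.

**Very narrow networks.** Hernández and Zuazua (2024) memorize $N$ pairs with ReLU networks of width $2$ and depth $O(N)$, and observe that width $1$ fails for ReLU. Non-monotone activations are known to remove obstructions at small width (Cai, 2023; Ren and Lim, 2026). Activations that oscillate infinitely often can even fit arbitrarily many values with a fixed number of neurons, by Kronecker's theorem (e.g., Yarotsky, 2021). We also work modulo one, but each doubling of the frequency costs us a layer. A single Kronecker winding would therefore need $\Omega(N)$ layers.

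**Tools from other areas.** Polynomials of degree $O(\sqrt N)$ that peak at an endpoint were used by Krasikov and Roditty (1997) and Borwein et al. (1999) to bound the number of vanishing moments of an integer sequence. They are the source of our square root. We also use Koenigs linearization (see Milnor, 2006), hashing by random polynomials (Wegman and Carter, 1981), Prony's annihilating polynomials, and Fourier-analytic transference in the style of Banaszczyk (1993).

## 3 Problem setup

A $\sigma$ network $f_\theta:\mathbb R^{d_x}\to\mathbb R$ is a fully-connected feedforward network with activation $\sigma$ and an affine output layer. Its width is the size of its largest hidden layer. With width $1$ and $L$ hidden layers, it has $d_x+2L+1$ parameters.

**Definition 2.** A function $\sigma:\mathbb R\to\mathbb R$ has a *quadratic extremum* if $\sigma(z+s)=\sigma(z)+as^2+o(s^2)$ as $s\to0$, for some $z\in\mathbb R$ and $a\ne0$.

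Examples include GELU, SiLU, Mish, hard swish, the Gaussian and the square.

**Definition 3.** A network can *$\varepsilon$-memorize* pairs $(x_i,y_i)$ if some $\theta$ gives $|f_\theta(x_i)-y_i|\le\varepsilon$ for all $i$. As in Park et al. (2021), it can *memorize* them if it can $\varepsilon$-memorize them for every $\varepsilon>0$.

A set of pairs is $\Delta$-separated if its inputs are distinct and $\Delta$-separated. We write $\log$ and $\ln$ for the binary and natural logarithms, $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$, and $T_d$ for the Chebyshev polynomial of degree $d$. For a real polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients, and set
$$\mathcal P_m:=\{p:\deg p\le m,\ \|p\|_1\le2^m\}.$$
The symbols $c_0,c_1,\dots$ denote universal constants that are at least $1$. The constants in $O,\Omega,\Theta$ are universal unless a subscript says otherwise.

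A *chain of length $L$* is a composition of $L$ real univariate polynomials of degree at most $2$. Our basic link is
$$g_h(u):=u-hu(1-u),$$
which is an increasing bijection of $[0,1]$ for $|h|\le1/2$. Its $n$-th iterate is denoted by $g_h^n$.

## 4 Main results

### 4.1 Memorization at width one

The following theorem is our main result. It is proved in Section 5.

**Theorem 1.** *Let $\sigma$ have a quadratic extremum, and let $N\ge2$, $d_x\ge1$, $\Delta>1$ and $\varepsilon\in[N^{-2},1/4]$. A $\sigma$ network of width $1$ and*
$$O\Big(\sqrt{N\log(1/\varepsilon)}+\log\Delta\Big)$$
*hidden layers can $\varepsilon$-memorize any $\Delta$-separated set of at most $N$ pairs in $\mathbb R^{d_x}\times[0,1]$.*

Thus $O(\sqrt{N\log C}+\log\Delta)$ layers handle $C\le N$ classes if the output is rescaled and rounded to the nearest integer. For fixed $C$, the network can do the rounding itself.

**Theorem 2.** *Suppose in addition that $\sigma(Rx)/R\to\max\{x,0\}$ locally uniformly as $R\to\infty$. A $\sigma$ network of width $1$ and $O_C(\sqrt N)+O(\log\Delta)$ hidden layers can memorize any $\Delta$-separated set of at most $N$ pairs with labels in $\{0,\dots,C-1\}$.*

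GELU, SiLU, Mish and hard swish satisfy the extra hypothesis. The proof is in Appendix B.

### 4.2 A matching lower bound

**Theorem 3.** *Let $\sigma$ be piecewise polynomial with finitely many pieces, let $\Delta\ge N\ge2$, and let $\varepsilon\in[N^{-2},1/4]$. Any $\sigma$ network that can $\varepsilon$-memorize every $\Delta$-separated set of at most $N$ pairs in $\mathbb R^{d_x}\times[0,1]$ has*
$$\Omega_\sigma\Big(\sqrt{N\log(1/\varepsilon)}+\min\{N,\log\Delta\}\Big)$$
*parameters.*

The proof is also in Appendix B. Every fully-connected network has at least $d_x$ parameters as well. Hence, for these activations, Theorem 1 has the optimal order jointly in $N$, $\varepsilon$, $\Delta$ and $d_x$ whenever $N\le\Delta\le2^N$.

### 4.3 Discussions on Theorems 1–3

**VC-dimension.** The proof of Theorem 1 constructs a chain. Applied to the inputs $1,\dots,N$, it shows that signs of chains of length $L$ have VC-dimension $\Omega(L^2)$. This matches the upper bound of Goldberg and Jerrum (1995).

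**Monotone activations.** Suppose that $\sigma''(z)$ exists and is nonzero for some $z$. Then $s\mapsto\sigma(z+s)+\sigma(z-s)$ has a quadratic extremum, so Theorem 1 holds for $\sigma$ at width $2$. For sigmoid, tanh and softplus, this is the smallest possible width.

**Limitations.** Theorem 1 does not cover ReLU. Theorem 3 does not cover GELU or SiLU, so we do not claim that the parameter count is optimal for these two. The construction uses large constants and high-precision real parameters, and it says nothing about training.

## 5 Network construction for proof of Theorem 1

### 5.1 Proof outline

It suffices to construct an affine map followed by a chain. Indeed, in the notation of Definition 2,
$$\frac{\sigma(z+\delta x)-\sigma(z)}{a\delta^2}\to x^2\qquad(\delta\to0)$$
locally uniformly. Every polynomial of degree at most $2$ is therefore a locally uniform limit of single neurons with affine maps on both sides. Such limits are preserved under composition, and adjacent affine maps merge. Park et al. (2021) use the same kind of reduction with other gates.

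The construction has three ingredients.

1. Small changes to the biases of a chain add up to first order. After magnification, they let a chain of length $O(m)$ approximate $\sin^2\pi(\varphi+p)$ for any $p\in\mathcal P_m$, where $\varphi$ does not depend on $p$. Memorization becomes polynomial interpolation *modulo one*.
2. Polynomials of degree $m$ resolve distances of order $m^{-2}$ at the end of an interval. We can therefore correct the points from left to right, while barely disturbing those already corrected. Each correction is huge on the remaining points, which is harmless modulo one.
3. The second step needs points that look random locally. We obtain them by first applying the first step with a random polynomial.

Since Theorem 1 concerns sets of *at most* $N$ pairs, we may increase $N$. In this section and in Appendices A and C, $N$ exceeds a universal constant chosen after all the others. We set
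$$\eta:=10^{-4}\varepsilon\in[N^{-3},1/4],\qquad b:=\log(1/\eta),\qquad r:=\lceil N^{2/5}\rceil.$$

### 5.2 Constructing target network

Lemmas 4–8 below are proved in Appendix A.

**Mapping input vectors to separated scalars.** Only the first step depends on $\Delta$ and $d_x$.

**Lemma 4.** *For any $\Delta$-separated set of at most $N$ inputs, an affine map followed by a chain of length $O(\log N+\log\Delta)$ sends the inputs to points of $[0,1]$ at mutual distance at least $N^{-6}$.*

**Writing polynomials into the phase.** The next lemma allows several polynomials, each evaluated at a different stage of the chain.

**Lemma 5.** *There are universal constants $\rho\in(0,1/64]$ and $c_1\in\mathbb N$, and for each $m\ge1$ a map $G_m=g_h^n$ with $n=c_1m$ and $nh\in[\frac1{256},\frac1{128}]$, with the following property.*

*Let $m_1,\dots,m_K\ge K$ be integers, let $M:=\sum_km_k$, and let $U_k:=G_{m_{k-1}}\circ\dots\circ G_{m_1}$, with $U_1$ the identity. There are real functions $\varphi$ and $\Gamma_{k,p}$ on $[0,1]$, for $k\le K$ and $p\in\mathcal P_{m_k}$, such that:*

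1. *$|\Gamma_{k,p}(u)-p(U_k(u)/\rho)|\le2^{-m_k}$ whenever $U_k(u)\le\rho$.*
2. *For any $p_k\in\mathcal P_{m_k}$, some chain of length $O(M)$ maps $[0,1]$ into itself and is within $2^{-M}$ of $\sin^2\pi\big(\varphi+\sum_k\Gamma_{k,p_k}\big)$ on $[0,1]$.*

**Randomizing the points.** A random polynomial makes small groups of phases nearly independent.

**Lemma 6.** *Let $u_i\in[0,1]$ be at most $N$ points at mutual distance at least $N^{-6}$, and let $\varphi_i\in\mathbb R$. There is a random polynomial $p$, lying in $\mathcal P_{\lceil\sqrt N\rceil}$ with probability at least $1-1/N$, such that any $n\le r$ of the numbers $\varphi_i+p(u_i)\bmod1$ have joint density at most $2$.*

**Interpolating modulo one.** For such random points, the degree needed is about the square root of their number.

**Lemma 7.** *Let $\mu\in[N^{1/2},N^{5/4}]$. Let $z_i$ be at most $N$ random variables, any $n\le r$ of which have joint density at most $2(\mu/N)^n$ on $[1/4,1]^n$. With probability at least $1-1/N$, the following holds. For all real targets $\alpha_i$, there is $p\in\mathcal P_m$ with $m=\lceil c_2\sqrt{\mu b}\rceil$ such that*
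$$\begin{aligned}
\|p(z_i)-\alpha_i\|_{\mathbb T}&\le3\eta&&\text{if }z_i\in(1/2,1],\\
\|p(z_i)\|_{\mathbb T}&\le3\eta&&\text{if }z_i\in(1/4,1/2],\\
|p(z)|&\le N^{-5}&&\text{for all }z\in[0,1/4].
\end{aligned}$$

**Moving every point through the window.** For uniform $\vartheta$, the density of $\sin^2\pi\vartheta$ is unbounded near $0$ and $1$, so one application of Lemma 7 is not enough. We push all points close to $1$, and then let them drift toward $0$ in stages. Stages that see few points use few layers.

Let $q:=\lceil5\ln N\rceil$, $G_*:=g_{-1/q}^{q^2}$, $K:=512q+1$ and $c_3:=16e/\sqrt\rho$. Starting from $\nu_1:=q$, define for $k\le K$
$$\mu_k:=c_3Ne^{-|\nu_k|/2}+N^{1/2},\qquad m_k:=\lceil c_2\sqrt{\mu_kb}\rceil,\qquad\nu_{k+1}:=\nu_k-n_kh_k,$$
where $G_{m_k}=g_{h_k}^{n_k}$. Then $m_k\ge N^{1/4}\ge K$. The $\nu_k$ are at least $1/256$ apart, so
$$M=\sum_km_k=O\Big(\sqrt{Nb}\sum_ke^{-|\nu_k|/4}+KN^{1/4}\sqrt b\Big)=O(\sqrt{Nb}).$$
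Take $U_k,\varphi,\Gamma_{k,p}$ from Lemma 5 for these $m_k$, and put $Z_k:=\rho^{-1}U_k\circ G_*$.

**Lemma 8.** *If $\vartheta$ is uniform on $[0,1]$, then $Z_k(\sin^2\pi\vartheta)$ has density at most $\mu_k/N$ on $[1/4,1]$. Moreover, for $u\in[N^{-4},1-N^{-4}]$, the sequence $Z_1(u),\dots,Z_K(u)$ decreases, has a term in $(1/2,1]$, and has at most $710$ terms in $(1/4,1]$.*

**Completing the proof of Theorem 1.** The last part of the network will be $G_*$ followed by a chain from Lemma 5 for $m_1,\dots,m_K$. Let $L'=O(\sqrt{Nb})$ bound its length for all choices of polynomials, and set $m:=\lceil\sqrt N\rceil+2L'+\lceil b\rceil$.

Let $u_i$ be the points given by Lemma 4. Apply Lemma 5 separately with a single stage of size $m$, and call the resulting offset $\varphi_0$. Take $p$ from Lemma 6 with $\varphi_i=\varphi_0(\rho u_i)$, and put
$$\bar u_i:=\sin^2\pi\big(\varphi_0(\rho u_i)+p(u_i)\big).$$
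Each $\bar u_i$ lies outside $[N^{-4},1-N^{-4}]$ with probability at most $4N^{-2}$. By Lemmas 6 and 8, the variables $z_i=Z_k(\bar u_i)$ satisfy the hypothesis of Lemma 7 with $\mu=\mu_k$. Since $(K+5)/N<1$, we can fix $p\in\mathcal P_m$ such that all $\bar u_i$ lie in $[N^{-4},1-N^{-4}]$ and the conclusion of Lemma 7 holds at every stage. By Lemma 5, a chain $f_1$ of length $O(m)$ satisfies
$$f_1(u_i)\in[0,1],\qquad|f_1(u_i)-\bar u_i|\le5\cdot2^{-m}.$$

Choose $\beta_i$ with $\sin^2\pi\beta_i=y_i$. For $k=1,\dots,K$ in turn, let $p_k$ be the polynomial given by Lemma 7 for the points $Z_k(\bar u_i)$ and the current residuals
$$\alpha_{k,i}:=\beta_i-\Big(\varphi+\sum_{l<k}\Gamma_{l,p_l}\Big)\big(G_*(\bar u_i)\big).$$
Fix $i$, and consider the last stage $k$ with $Z_k(\bar u_i)\in(1/2,1]$. After it, the residual is within $3\eta+2^{-m_k}$ of an integer. Modulo one, at most $709$ later stages $l$ change the residual by up to $3\eta+2^{-m_l}$, and the others change it by at most $N^{-5}+2^{-m_l}$. Hence $\|\alpha_{K+1,i}\|_{\mathbb T}\le2131\eta$.

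Let $f_2$ be $G_*$ followed by the chain of Lemma 5 for $p_1,\dots,p_K$. Then $|f_2(\bar u_i)-y_i|\le2131\pi\eta+2^{-M}$. The polynomial $f_2$ has degree at most $2^{L'}$ and maps $[0,1]$ into itself, so it is $4^{L'}$-Lipschitz there by Markov's inequality for polynomials. Therefore
$$|f_2(f_1(u_i))-y_i|\le2131\pi\eta+2^{-M}+5\eta\le\varepsilon.$$
The total length is $O(\sqrt{Nb}+\log\Delta)$, which proves Theorem 1. ∎

## 6 Conclusion

A single quadratic extremum of the activation lets one neuron per layer memorize $N$ separated pairs with $O(\sqrt N+\log\Delta)$ layers. For hard swish and the square, additional width saves at most a constant factor in parameters. We leave open whether the same rate holds at width $1$ when the extremum is a corner, as for $|x|$, or is flatter than quadratic.

## References

- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
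- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.
- P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 1999.
- Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- M. Hernández, E. Zuazua. Constructive universal approximation and finite sample memorization by narrow deep ReLU networks. arXiv:2409.06555, 2024.
- P. Koiran, E. Sontag. Neural networks with quadratic VC dimension. *JCSS*, 1997.
- I. Krasikov, Y. Roditty. On a reconstruction problem for sequences. *J. Combin. Theory A*, 1997.
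- J. Milnor. *Dynamics in One Complex Variable*, 3rd ed. Princeton, 2006.
- S. Park, J. Lee, C. Yun, J. Shin. Provable memorization via deep neural networks using sub-linear parameters. *COLT*, 2021.
- J. Ren, L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.
- J. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv preprint, 2023.
- E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 1997.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
- M. Wegman, J. Carter. New hash functions and their use in authentication and set equality. *JCSS*, 1981.
- X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
- D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.
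- C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.

## Appendix A. Proof of lemmas for Theorem 1

### A.1 A tool: computing the sine

**Claim 9.** *For $R\ge2$, a chain of length $O(\log R)$ maps $[-R,R]$ into $[0,1]$ and is within $1/R$ of $\sin^2\pi x$ there.*

*Proof.* Let $d$ be the least power of two with $d\ge12R^2$. Then $T_d$ is an iterate of $2s^2-1$, and $T_d(s)=\cos(d\arcsin s)$ on $[-1,1]$. Since $|\arcsin s-s|\le|s|^3$, the chain $\frac12(1-T_d(2\pi x/d))$ has error at most $(2\pi R)^3/(2d^2)\le1/R$. ∎

### A.2 Proof of Lemma 4

Translate and scale so that one input is $0$ and the minimum distance is $1$. Let $\vartheta_i:=\omega^\top x_i+\beta$, where $\omega$ is standard Gaussian and $\beta$ is independent and uniform on $[0,1]$. For $i\ne j$,
$$|\sin^2\pi\vartheta_i-\sin^2\pi\vartheta_j|=|\sin\pi(\vartheta_i-\vartheta_j)\sin\pi(\vartheta_i+\vartheta_j)|\ge4\|\vartheta_i-\vartheta_j\|_{\mathbb T}\|\vartheta_i+\vartheta_j\|_{\mathbb T}.$$
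The sum $\vartheta_i+\vartheta_j$ is uniform modulo one. The difference is Gaussian with variance at least $1$, so its density modulo one is at most $2$. Thus, with probability at least $1-3/N$, both factors exceed $N^{-3}$ for all pairs.

By Chebyshev's inequality, $\max_i|\omega^\top x_i|\le N\Delta$ with probability at least $1-1/N$. Fix an outcome with both properties, and apply Claim 9 with $R=N^6\Delta$. ∎

### A.3 Proof of Lemma 5

We use the following description of the first-order effect of the biases. It is proved in Appendix C.1.

**Lemma 10.** *For every $n\ge2$ there is $h$, with $nh\in[\frac1{256},\frac1{128}]$, such that the following holds. Let $F$ be analytic and bounded by $1$ on the complex disc $|u|\le1/6$, and real for real $u$. Then there are reals $a_0,\dots,a_{n-1}$ with $|a_j|\le c_0^n$ and*
$$\Big|F(u)-\sum_{j=0}^{n-1}\frac{a_j}{(g_h^j)'(u)}\Big|\le(c_0u)^n\qquad\text{for }u\in[0,1/64].$$

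Let $\rho:=\min\{\frac1{64},\frac1{4c_0}\}$, and choose $c_1$ with $4^{c_1}\ge8/\rho$. Define $G_m$ using the $h$ given by Lemma 10 for $n=c_1m$.

Let $V_k:=G_{m_K}\circ\dots\circ G_{m_k}$. Each link $g_h$ maps the disc $|u|\le1/6$ into itself, and $|g_h'|\ge1-2h$ there. Hence $|G_m'|\ge1/2$ and $|V_k'|\ge2^{-K}\ge2^{-m_k}$ on this disc. On $[0,\rho]$ we also have $0<V_k'\le1$.

For $p\in\mathcal P_{m_k}$, the function $F(u):=p(u/\rho)/V_k'(u)$ is bounded by $(4/\rho)^{m_k}$ on the disc. After scaling, Lemma 10 gives coefficients $|a_{k,j}|\le2^{O(m_k)}$ whose error on $[0,\rho]$ is at most $(4/\rho)^{m_k}4^{-c_1m_k}\le2^{-m_k}$. Writing $G_{m_k}=g_{h_k}^{n_k}$, we obtain property 1 for
$$\Gamma_{k,p}:=\Big(V_k'\cdot\sum_{j<n_k}\frac{a_{k,j}}{(g_{h_k}^j)'}\Big)\circ U_k.$$

Now fix $p_1,\dots,p_K$. In the chain $V_1$, replace link number $j=0,\dots,n_k-1$ of $G_{m_k}$ by $u\mapsto g_{h_k}(u+\delta a_{k,j})$, and call the result $f_\delta$. The chain rule gives
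$$\partial_\delta f_\delta\big|_{\delta=0}=\sum_k\Gamma_{k,p_k}.$$
There are $c_1M$ links, and $|g_h'|\le2$, $|g_h''|\le1$ on $[-1,2]$. Induction over the links shows that, for inputs in $[0,1]$ and $|\delta|$ below a threshold $2^{-O(M)}$, all intermediate values stay in $[-1,2]$ and their first two $\delta$-derivatives are bounded by $2^{O(M)}$. These bounds are uniform in the $p_k$. We can therefore fix $\delta=2^{-O(M)}$, *independently of the $p_k$*, such that
$$\Big|f_\delta/\delta-f_0/\delta-\sum_k\Gamma_{k,p_k}\Big|\le2^{-M-3}\qquad\text{on }[0,1].$$
Set $\varphi:=f_0/\delta$. Following $f_\delta/\delta$ by the chain of Claim 9 with $R=\max\{2/\delta,2^{M+1}\}$ gives property 2. ∎

### A.4 Proof of Lemma 6

Let $p$ have degree less than $r$ and independent centered Gaussian coefficients of standard deviation $R:=r(2N^6)^r$. With probability at least $1-1/N$, we have $\|p\|_1\le NrR\le2^{\sqrt N}$.

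Fix a set $S$ of at most $r$ indices and a vector $k\in\mathbb Z^S$. Each Lagrange basis polynomial for the nodes $(u_i)_{i\in S}$ has coefficient norm at most $(2N^6)^r$. Testing $k$ against these polynomials gives
$$\|k\|_\infty\le(2N^6)^r\max_{0\le a<r}\Big|\sum_{i\in S}k_iu_i^a\Big|.$$
So the Gaussian variable $\sum_ik_ip(u_i)$ has standard deviation at least $r\|k\|_\infty$. The $k$-th Fourier coefficient of the joint law modulo one thus has modulus at most $e^{-r^2\|k\|_\infty^2}\le e^{-r\|k\|_1}$. Summing over $k$ bounds the density by $\big(\frac{1+e^{-r}}{1-e^{-r}}\big)^r\le2$. ∎

### A.5 Proof of Lemma 7

Let $t:=\lceil N^{1/3}\rceil$. The next lemma, proved in Appendix C.3, corrects one block of points.

**Lemma 11.** *Let $2\le B\le N$. Let $\xi_i$ be at most $N$ random variables, any $n\le r$ of which have joint density at most $2(t/N)^n$ on $[-1,1]^n$. With probability at least $1-N^{-2}$, the following holds. For all real targets $\alpha_i$, there is a polynomial $P$ of degree $O(\sqrt{Btb})$ such that*
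$$\begin{aligned}
\|P(\xi_i)-\alpha_i\|_{\mathbb T}&\le\eta&&\text{if }\xi_i\in(0,1],\\
\|P(\xi_i)\|_{\mathbb T}&\le\eta&&\text{if }\xi_i\in[-1,0],\\
|P(\xi)|&\le N^{-6}&&\text{for all }\xi\in[-2B,-1].
\end{aligned}$$

Take $B:=\lceil\mu/t\rceil$, and divide $(1/2,1]$ into $B$ blocks $(z_0,z_0+\frac1{2B}]$. For each block, the variables $\xi_i=2B(z_i-z_0)$ satisfy the hypothesis of Lemma 11. With probability at least $1-1/N$, its conclusion holds for all blocks.

Process the blocks from left to right. For each block, use as targets the $\alpha_i$ minus the values of the polynomials already chosen. Let $p(z)$ be the sum of all $B$ polynomials.

A point of $(1/2,1]$ has error at most $\eta$ after its own block. The next block adds at most $\eta$, and each later block adds at most $N^{-6}$. At a point of $(1/4,1/2]$, the first block contributes at most $\eta$ modulo one, and every other block at most $N^{-6}$. On $[0,1/4]$, every block contributes at most $N^{-6}$. This gives the three inequalities.

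Finally, $d:=\deg p=O(\sqrt{\mu b})$. Since $|p|\le1$ on $[0,1/4]$, its coefficients in the basis $T_j(8z-1)$ are bounded by $2$. Hence $\|p\|_1\le2^{O(d)}$. ∎

### A.6 Proof of Lemma 8

Write $\operatorname{logit}u:=\ln\frac u{1-u}$. For $|h|\le1/2$,
$$\operatorname{logit}g_h(u)=\operatorname{logit}u+\ln\Big(1-\frac h{1+hu}\Big).$$
The last term is nondecreasing in $u$ for either sign of $h$. It lies between $\ln(1-h)$ and $-\ln(1+h)$, and hence within $h^2$ of $-h$. The sum of $h^2$ over all our links is at most $1+\sum_k1/n_k\le2$. Consequently, $v:=\operatorname{logit}u$ and $v_k:=\operatorname{logit}(\rho Z_k(u))$ satisfy
$$|v_k-v-\nu_k|\le2,\qquad dv_k/dv\ge1.$$

For $u=\sin^2\pi\vartheta$, the density of $v$ is $1/(2\pi\cosh(v/2))\le e^{-|v|/2}$. When $Z_k\in[1/4,1]$, we have $|v_k|\le\ln(4/\rho)$ and $dZ_k/dv_k=Z_k(1-\rho Z_k)\ge1/8$. The density of $Z_k$ there is therefore at most $8e\sqrt{4/\rho}\,e^{-|\nu_k|/2}\le\mu_k/N$.

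For $u\in[N^{-4},1-N^{-4}]$ we have $|v|\le4\ln N$. Since $\nu_1=q$ and $\nu_K\le-q$, it follows that $Z_1>1\ge Z_K$. Each $G_m$ satisfies $u/2\le G_m(u)\le u$, so the sequence decreases and meets $(1/2,1]$. For $u\le1/2$ we have $G_m(u)\le e^{-1/512}u$. Hence at most $1+512\ln4<711$ terms lie in $(1/4,1]$. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Assume $C\ge2$. For $j=0,\dots,C$, we construct a compact interval $I_j$ and a composition $R_j$ of $2j$ quadratics and ReLUs with two properties. First, $R_j(I_j)\supset[0,C-1]$. Second, each class $c<j$ is the constant value of $R_j$ on a nondegenerate subinterval of $I_j$.

Start with the identity on $[0,C-1]$. Given $R_j$ and $I_j=[a,a']$, pick $z\in I_j$ with $R_j(z)=j$, and let
$$\phi(x):=\big(\max\{x,0\}-\sqrt{z-a}\big)^2+a.$$
This map equals $z$ on $[-1,0]$, and it sends a compact subinterval of $[0,\infty)$ homeomorphically onto $I_j$. So $R_{j+1}:=R_j\circ\phi$ works on any compact interval containing both.

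Rescale $I_C$ to $[0,1]$, and replace each class by the midpoint of its subinterval. Apply the construction of Section 5 with a sufficiently small accuracy $\varepsilon_C$, increasing $N$ to $\lceil\varepsilon_C^{-1/2}\rceil$ if necessary. Following it by $R_C$ fits all labels exactly. Every link is a locally uniform limit of single $\sigma$ neurons, so one architecture achieves every positive tolerance. ∎

**Proof of Theorem 3.** Let the network have $P$ parameters, and restrict its inputs to a coordinate axis. There are $2^{O_\sigma(P)}$ ways to assign pieces of $\sigma$ to the neurons. Under each assignment, all pre-activations and the output are polynomials of degree $2^{O_\sigma(P)}$ in $(x,\theta)$. Warren's bound states that $S$ polynomials of degree at most $d$ in $P$ variables have at most $(O(Sd))^P$ sign vectors (see Goldberg and Jerrum, 1995). We obtain two facts.

(a) For any $Q$ fixed pairs $(x,c)$, the numbers $f_\theta(x)-c$ have at most $(Q2^{O_\sigma(P)})^P$ sign vectors as $\theta$ varies.

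(b) For fixed $\theta$, the function $f_\theta-\frac12$ changes sign at most $2^{O_\sigma(P)}$ times. This follows by counting roots over all assignments.

Use the inputs $1,\dots,N$ and $q:=\lfloor\frac1{3\varepsilon}\rfloor+1$ equally spaced labels from $0$ to $1$. Place thresholds halfway between consecutive labels. By (a), $q^N\le(Nq2^{O_\sigma(P)})^P$. Since $2\le q\le N^2$, this gives $P=\Omega_\sigma(\sqrt{N\log(1/\varepsilon)})$.

Next, following Siegel (2023), let $A:=\lfloor\Delta/2\rfloor$ and $n:=\lfloor N/2\rfloor$. For each sequence in $\{1,\dots,A\}^n$, some $\theta$ satisfies $f_\theta(2j-1)<\frac12<f_\theta(2j)$ for every $j$ in the sequence. By (b), one sign vector on $\{1,\dots,2A\}$ serves at most $2^{O_\sigma(Pn)}$ sequences. By (a),
$$n\log A\le O_\sigma(Pn)+P\log(2A)+O_\sigma(P^2).$$
Hence $P=\Omega_\sigma(\min\{N,\log\Delta\})$. ∎

## Appendix C. Proofs of technical lemmas

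### C.1 Proof of Lemma 10

**Linearization.** Put $\lambda:=1-h$ and $\Lambda_k:=1+\lambda+\dots+\lambda^{k-1}$. Define the formal series $E(w)=\sum_{k\ge1}e_kw^k$ by
$$e_1=1,\qquad e_k=\frac1{\Lambda_{k-1}}\sum_{i=1}^{k-1}e_ie_{k-i}.\tag{1}$$
Comparing coefficients shows that
$$E(\lambda w)=\lambda E(w)-h\lambda E(w)^2.\tag{2}$$
Let $\Psi:=1/E'=\sum_{k\ge0}\psi_kw^k$. Differentiating (2) gives $\Psi(w)=\Psi(\lambda w)(1-2hE(w))$, that is,
$$\psi_0=1,\qquad\psi_k=-\frac2{\Lambda_k}\sum_{i=0}^{k-1}\lambda^i\psi_ie_{k-i}.\tag{3}$$
Each $e_k$ and $\psi_k$ is a rational function of $h$ that is regular at $0$. The main task is to find an admissible $h$ with
$$|\psi_k|\ge2^{-O(n)}\qquad\text{for all }k<n.\tag{4}$$

**Expansion at $h=0$.** Write $E=E_0+hE_1+\cdots$. By (1), $E_0=w/(1-w)$ and $E_1=O(w^2)$. The terms of order $h^2$ in (2) give
$$wE_1'-(1+2E_0)E_1=\tfrac12w^2E_0''-E_0^2=\frac{w^3}{(1-w)^3}.$$
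Hence $E_1=\frac w{(1-w)^2}\sum_{k\ge2}\frac{w^k}k$. At $h=0$ we therefore have $\Psi=(1-w)^2$ and
$$\partial_h\Psi=-\frac{E_1'}{(E_0')^2}=-(1-w^2)\sum_{k\ge2}\frac{w^k}k-w^2(1-w).$$
Thus $(\psi_0,\psi_1,\psi_2)=(1,-2,1)$ at $h=0$, while
$$\psi_k=\frac{2h}{k(k-2)}+O_k(h^2)\qquad\text{for }k\ge3.\tag{5}$$

**Upper bounds for complex $h$.** Let $|h|\le\frac1{32n}$ and $1\le k\le n$. Then
$$|\Lambda_k|\ge k(2-e^{k|h|})\ge ke^{-k/(16n)}.$$
Set $\omega_k:=k^{k/n}$ and $\omega_0:=1$. We always have $\omega_i\omega_{k-i}\le\omega_k$. For $i\in[k/4,3k/4]$ we have $\omega_i\omega_{k-i}\le e^{-k/(4n)}\omega_k$, and this covers at least half of the indices in (1). Since
$$e^{k/(16n)}\cdot\tfrac12\big(1+e^{-k/(4n)}\big)\le1,$$
induction gives $|e_k|\le\omega_k$. Now (3) yields $|\psi_k|\le\frac3k\sum_{i<k}|\psi_i|\omega_{k-i}$. A second induction gives
$$|\psi_k|\le\binom{k+2}2\omega_k\le n^3\qquad\text{for }k<n.$$

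**Choice of $h$.** For $k<n$, let $f_k(z)$ be the value of $\psi_k$ at $h=z/(32n)$, divided by $z$ if $k\ge3$. On the unit disc, $f_k$ is analytic and bounded by $n^3$. By (5), $|f_k(0)|\ge1/(16n^3)$. Jensen's formula shows that $f_k$ has $O(\log n)$ zeros $z_l$ in $|z|\le1/2$, counted with multiplicity.

The quotient $f_k/\prod_l(z-z_l)$ is bounded by $n^{O(1)}$ on the unit disc, has modulus at least $n^{-O(1)}$ at $0$, and has no zeros in $|z|\le1/2$. By Harnack's inequality, its modulus is at least $n^{-O(1)}$ on $|z|\le1/4$.

Choose a real $z\in[1/8,1/4]$ at distance at least $n^{-O(1)}$ from all $O(n\log n)$ of these zeros. Then $|f_k(z)|\ge n^{-O(\log n)}$ for every $k<n$. So $h:=z/(32n)$ is admissible and satisfies (4).

**Matching Taylor coefficients.** For this real $h$ we have $\Lambda_k\ge1$ for all $k$. Hence $E$ is majorized by the Catalan series $\frac12(1-\sqrt{1-4w})$. On $|w|\le1/8$, it follows that $|E|\le1/6$ and $|E'-1|\le1/2$.

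Let $H:=-\lambda E$. Equation (2) says that $g_h(H(w))=H(\lambda w)$. Iterating and differentiating, we get
$$\frac1{(g_h^j)'(H(w))}=\lambda^{-j}\frac{\Psi(\lambda^jw)}{\Psi(w)}.\tag{6}$$
Expand $\Psi(w)F(H(w))=\sum_k\gamma_kw^k$. The coefficients are real, and Cauchy's estimate gives $|\gamma_k|,|\psi_k|\le2\cdot8^k$.

Let $A(x)=\sum_{j<n}A_jx^j$ interpolate the values $A(\lambda^k)=\gamma_k/\psi_k$ for $k<n$. The nodes lie in $[1/2,1]$ and satisfy $|\lambda^k-\lambda^l|\ge|k-l|/(512n)$. The denominators in Lagrange's formula are therefore at least
$$k!\,(n-1-k)!\,(512n)^{1-n}\ge2^{-O(n)}$$
in absolute value. Together with (4), this gives $\|A\|_1\le2^{O(n)}$.

Set $a_j:=\lambda^jA_j$. By (6),
$$\sum_{j<n}\frac{a_j}{(g_h^j)'(H(w))}-F(H(w))=E'(w)\sum_{k\ge n}\big(\psi_kA(\lambda^k)-\gamma_k\big)w^k.$$
For $|w|\le1/16$, the right side has modulus at most $2^{O(n)}|w|^n$. Finally, $H(0)=0$ and $H'\le-1/4$ on $[-1/8,0]$. So every $u\in[0,1/64]$ equals $H(w)$ for some $w\in[-4u,0]$. ∎

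### C.2 A quantitative Kronecker lemma

For an integer vector $k$, write $|k|_\eta:=\sum_i\sqrt{\eta|k_i|}$. Comparison with an integral gives
$$\sum_{l\in\mathbb Z}e^{-\sqrt{a|l|}}\le5/a\qquad\text{for }0<a\le1.\tag{7}$$

**Lemma 12.** *Let $A$ be a real $n\times n'$ matrix, let $I\subset\{1,\dots,n\}$, and let $D\ge c_4nb$. Suppose that every $k\in\mathbb Z^n$ with $|k|_\eta\le D$ and $\|A^\top k\|_\infty\le D^2$ vanishes on $I$. Then for every $\alpha\in\mathbb R^n$ supported on $I$, there is $x\in[-1,1]^{n'}$ with $\|(Ax)_i-\alpha_i\|_{\mathbb T}\le\eta$ for all $i\le n$.*

*Proof.* Let $\phi$ be the density of $\frac16\sum_{j\ge1}j^{-3/2}(X_j+X_j')$, where all $X_j,X_j'$ are independent and uniform on $[-1,1]$. It is even and supported in $[-1,1]$. Its Fourier transform $\hat\phi(\omega)$ is a product of squared sinc functions. For large $|\omega|$, at least $\Omega(|\omega|^{2/3})$ of the factors are at most $1/4$. Hence $0\le\hat\phi(\omega)\le\min\{1,c_5e^{-\sqrt{|\omega|}}\}$.

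The periodization $\chi$ of $\eta^{-1}\phi(\cdot/\eta)$ has Fourier coefficients $\hat\phi(\eta l)$, and $\chi(s)=0$ unless $\|s\|_{\mathbb T}\le\eta$. Draw the coordinates of $x$ independently with density $\phi$. Then
$$\mathbb E\prod_i\chi\big((Ax)_i-\alpha_i\big)=\sum_{k\in\mathbb Z^n}\cos(2\pi k^\top\alpha)\prod_i\hat\phi(\eta k_i)\prod_l\hat\phi\big((A^\top k)_l\big).$$
The terms with $k$ vanishing on $I$ are nonnegative, and $k=0$ contributes $1$. Every other $k$ has $|k|_\eta>D$ or $\|A^\top k\|_\infty>D^2$. In either case, its term has modulus at most $c_5^{n+1}e^{-D/2}e^{-|k|_\eta/2}$. By (7), these moduli sum to at most $c_5^{n+1}e^{-D/2}(20/\eta)^n$, which is less than $1$ if $c_4$ is large. So the expectation is positive, and a suitable $x$ exists. ∎

### C.3 Proof of Lemma 11

In this proof, a *point* is a $\xi_i$ that lies in $[-1,1]$. We verify the hypothesis of Lemma 12 by showing that the support of an approximate integer relation must thin out rapidly as it approaches $(0,1]$ from the left.

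**Step 1: the points do not cluster.** Consider the following events.

- (E1) Any two points are at least $N^{-4}$ apart.
- (E2) For each integer $w\in[5\log N,12t]$, no closed interval of length $w/(6t)$ contains more than $w$ points.

The first fails with probability at most $4t^2N^{-4}$. For the second, fix $w$, note that $w+1\le r$, and choose a leftmost point and $w$ others. This bounds the failure probability by
$$N\binom Nw\cdot2\Big(\frac tN\Big)^{w+1}\cdot2\Big(\frac w{6t}\Big)^w\le4t\,2^{-w}.$$
So (E2) fails with probability at most $8tN^{-5}$. Under (E2), there are at most $12t$ points.

**Step 2: peak polynomials.** Let $n_j:=12t\cdot4^{-j}$, and let $J$ be the largest index with $n_J\ge\log^4N$. For $1\le j\le J+1$, set
$$s_j:=\big\lceil\sqrt{bn_j}\big\rceil,\qquad\tau_j:=\big\lceil\kappa2^{j/2}\sqrt{bn_j}\big\rceil,$$
where $\kappa\ge4$ is a universal constant fixed in Step 3. Since $4^{J+1}\le t$,
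$$\tau_j\ge\tfrac12\kappa2^{j/2}s_j\ge2s_j,\qquad\tau_j\ge t^{1/4}\ge N^{1/12}.\tag{8}$$
With $X:=2^{j+1}B$ and $d:=\lceil2\sqrt X\rceil$, define the polynomials
$$Q_j(x):=\frac{X\,(1-T_d(1-2x/X))}{2d^2x},\qquad W_j(\xi):=\big(2Q_j(-2^j\xi-1)\big)^{\tau_j}.$$
Because $T_d(1+s)\ge1+d^2s$ for $s\ge0$, we have $Q_j\ge1$ on $(-\infty,0]$. Also $0\le Q_j(x)\le1/(4x)$ on $(0,X]$. If $\xi\in[-2B,-2^{1-j}]$, then $x=-2^j\xi-1$ lies in $[1,X]$ and $|\xi|\le x$. Hence, for integers $0\le a\le\tau_j$,
$$W_j\ge2^{\tau_j}\ \text{ on }[-2^{-j},1],\qquad|W_j(\xi)\xi^a|\le2^{-\tau_j}\ \text{ on }[-2B,-2^{1-j}].\tag{9}$$

There are at most $N$ polynomials $W_j(\xi)\xi^a$, each of degree at most $d\tau_j=O(\sqrt{Btb})$. By (8) and (9), any combination of them with coefficients in $[-1,1]$ is bounded by $N^{-6}$ on $[-2B,-1]$.

Let $A$ be the matrix of their values at the points, let $I$ index the points in $(0,1]$, and let $D:=12c_4tb$. Call an integer vector $k$ *short* if $|k|_\eta\le D$ and $\|A^\top k\|_\infty\le D^2$. By Lemma 12, it remains to show that every short vector vanishes on $I$.

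We have $D^2\le N$, so a short vector satisfies $\|k\|_1\le D^2/\eta\le N^4$. For such a vector, put
$$S_j:=\{i:k_i\ne0,\ \xi_i\in[-2^{-j},1]\}\qquad(0\le j\le J).$$
By (9), the points to the left of $-2^{1-j}$ contribute at most $N^42^{-\tau_j}\le1$ to $\sum_ik_iW_j(\xi_i)\xi_i^a$. Thus, for $1\le j\le J+1$ and $S=S_{j-1}$,
$$\Big|\sum_{i\in S}k_iW_j(\xi_i)\xi_i^a\Big|\le2N\qquad\text{for all }0\le a\le\tau_j.\tag{10}$$

**Step 3: spread-out relations are unlikely.** For $1\le j\le J$, let $\mathcal B_j$ be the event that there are index sets $S'\subset S$ and a vector $k\in(\mathbb Z\setminus\{0\})^S$ such that:

- $n_j<|S|\le4n_j$, $|S'|=s_j$ and $|k|_\eta\le D$;
- $\xi_i\in[-1,1]$ for all $i\in S$, and (10) holds;
- the $\xi_i$ with $i\in S'$ lie in $[-2^{-j},1]$ and are at least $4^{-j}/s_j$ apart.

We claim that $\mathbb P(\mathcal B_j)\le2^{-n_j}$. Write $s=s_j$. Fix $S,S',k$ and the coordinates indexed by $S\setminus S'$. Let $\mathcal A\subset\mathbb R^{S'}$ be the set of remaining coordinates that satisfy the conditions.

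Suppose that $\mathcal A$ contains some $\xi'$. For any $\xi\in\mathcal A$ and $i\in S'$, consider
$$p(x):=\prod_{l\in S'}(x-\xi_l')\prod_{l\in S'\setminus\{i\}}(x-\xi_l).$$
It has degree $2s-1\le\tau_j$, and $\|p\|_1\le4^s$. Subtract the sums in (10) for $\xi'$ from those for $\xi$, and combine them using the coefficients of $p$. Only one term survives, and we get
$$|k_i|\,W_j(\xi_i)\,|p(\xi_i)|\le4N\cdot4^s.\tag{11}$$

Among $s$ numbers that are $\gamma$ apart, the $(a+1)$-th nearest to a given $x$ is at distance at least $a\gamma/2$. The product of the distances from $x$ to all but the nearest is therefore at least $(s-1)!(\gamma/2)^{s-1}\ge(\gamma s/(2e))^{s-1}$. Applying this to both products in $p$, with $\gamma=4^{-j}/s$, gives
$$|p(\xi_i)|\ge2^{-O(js)}\min_l|\xi_i-\xi_l'|.$$
By (9) and (11), each coordinate of $\xi$ lies within $N2^{O(js)-\tau_j}$ of some coordinate of $\xi'$. Using (8), we conclude that for large $\kappa$,
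$$\operatorname{vol}(\mathcal A)\le\big(2sN\,2^{O(js)-\tau_j}\big)^s\le2^{-s\tau_j/2}.$$

Now let $|S|=n$, so that $n\le12t\le r$. Integrating over the other coordinates, a given triple $(S,S',k)$ satisfies the conditions with probability at most $2(2t/N)^n2^{-s\tau_j/2}$. There are at most $\binom Nn2^n$ choices of $(S,S')$, and $\binom Nn(t/N)^n\le(et/n)^n\le4^{jn}$. By (7) and $1\le D/n\le c_4b4^j$, the number of choices of $k$ is at most
$$e^n\sum_{k\in\mathbb Z^n}e^{-(n/D)|k|_\eta}\le\Big(\frac{5eD^2}{n^2\eta}\Big)^n=2^{O((b+j)n)}.$$
Since $s\tau_j\ge\kappa2^{j/2}bn_j$, summing over $n\le4n_j$ gives
$$\mathbb P(\mathcal B_j)\le2^{O((b+j)n_j)-\kappa2^{j/2}bn_j/2}\le2^{-n_j}$$
for a sufficiently large universal $\kappa$. This proves the claim.

**Step 4: short vectors vanish on $I$.** With probability at least $1-N^{-2}$, both (E1) and (E2) hold and no $\mathcal B_j$ occurs. Assume this, and let $k$ be short. We show by induction that $|S_j|\le n_j$ for $0\le j\le J$. The case $j=0$ follows from (E2).

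Suppose that $|S_{j-1}|\le4n_j$ but $|S_j|>n_j$. Since $b\le3\log N$ and $n_j\ge\log^4N$, the integer $w:=\lfloor n_j/s_j\rfloor$ lies in $[5\log N,12t]$. Sort the points indexed by $S_j$ and take every $w$-th one. By (E2), this yields $s_j$ points whose consecutive gaps exceed
$$\frac w{6t}\ge\frac{n_j}{12ts_j}=\frac{4^{-j}}{s_j}.$$
Together with $S=S_{j-1}$ and (10), they witness $\mathcal B_j$, a contradiction.

Hence $|S_J|\le n_J<4\log^4N$. Suppose that $k_i\ne0$ for some $i\in I$. Combine the inequalities (10) for $j=J+1$ using the coefficients of $\prod_{l\in S_J\setminus\{i\}}(x-\xi_l)$. By (E1) and (9),
$$2^{\tau_{J+1}}N^{-4n_J}\le2N\cdot2^{n_J}.$$
This is impossible, because $\tau_{J+1}\ge N^{1/12}$. So $k$ vanishes on $I$, which completes the proof of Lemma 11. ∎
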